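# Online Learning for Cyber-Physical Systems without a Prior Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Zeilinger and Muehlebach showed that a rough model of a nonlinear system suffices to learn a control policy online at a dimension-independent rate. We prove that, for systems with as many inputs as outputs, a rough linear time-invariant model need not be known. It only has to exist. Our algorithm is deterministic, has no step size, and uses one rollout per reference. If some such model predicts the increments of the system with relative error $\kappa<1$, then the cumulative loss is at most $1/(1-\kappa^2)$ times that of the best feedforward policy, up to lower-order terms. These terms have no explicit dependence on the horizon, the state dimension or the memory of the system. If some policy tracks exactly, the total loss is finite, and the regret under measurement noise is $\mathcal O(\sqrt T)$. With one input and two outputs the answer changes at a sharp threshold. For $\kappa<1/\sqrt2$, logarithmically many rollouts replace the model. For $\kappa>1/\sqrt2$, exponentially many are needed.

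## 1 Introduction

A robot that learns during operation pays for every experiment with tracking error. Gradient methods keep this cost low, but the gradient involves the Jacobian of the system, which a single rollout does not reveal. A common remedy is to substitute the Jacobian of a rough model. This article asks how much of the resulting efficiency is due to knowing that model.

### 1.1 Motivation

Ma et al. (2024) analyze online learning with model-based gradients whose relative error is bounded by a modulus $\kappa<1$. Their rate, unlike those of zeroth-order methods, does not depend on the dimension. In their experiments with a flexible beam and a table tennis robot, the model is a fixed transfer function, identified beforehand in the frequency domain.

The analysis takes an adequate model as given. It does not count the cost of finding one, and it does not show that identification will find one. For a nonlinear system, identification can fail. Section 5.1 describes a system that has an adequate model, although the identified model makes learning unstable for every step size. We would therefore like a learner that performs as well as if it had been handed the best model.

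### 1.2 Online Learning

Suppose the learner applies inputs $u_t$ and observes tracking errors $e_t$, while a competing policy would have applied $u_t^\star$. With a linear model $M$, online gradient descent controls the linearized regret
$$\sum_{t=1}^T\langle e_t,\,M(u_t-u^\star_t)\rangle. \tag{1}$$
We bound (1) for all time-invariant $M$ at once. This class contains $-M$ along with $M$, so even the direction of descent is unknown. It also has as many parameters as the trajectory has samples. Moreover, a nonlinear system moves energy between frequencies, so that at a given frequency the distortion may far exceed the linear response.

### 1.3 Related Work

Combining real rollouts with the gradients of an inexact model is standard in iterative learning control. It is analyzed by Abbeel et al. (2006), Vemula et al. (2022), Balta et al. (2022) and Ma et al. (2024), all of whom supply the model.

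Without a model, zeroth-order methods incur factors of the dimension (Nesterov and Spokoiny, 2017). Pfrommer et al. (2023) estimate local linearizations at a cost polynomial in the horizon and the dimension. Some structure is needed to avoid such factors. Dereziński et al. (2026) show that halving the residual of an unknown orthogonal $n\times n$ system takes $n/2$ forward products, for large $n$.

The closest model-free methods update each frequency with a measured input-output ratio (Kim and Zou, 2013), or obtain gradients by time reversal (Bolder et al., 2018). Their guarantees concern linear time-invariant (LTI) systems and a repeated reference. Table 1 compares these results.

**Table 1.** Settings and guarantees.

| Reference | Model supplied | Nonlinear system | New reference in each rollout | Guarantee |
|---|---|---|---|---|
| Vemula et al. (2022) | yes | no | no | suboptimality bound |
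| Ma et al. (2024) | yes | yes | yes | stationarity, dimension-free |
| Kim and Zou (2013); Bolder et al. (2018) | no | no | no | convergence |
| Pfrommer et al. (2023) | no | yes | no | stationarity, polynomial in the horizon |
| This article | no | yes | yes | global, dimension-free |

Our method borrows several ideas.

- Estimating products of system and controller parameters comes from direct adaptive control (Goodwin et al., 1980). Adaptation to an unknown control direction goes back to Nussbaum (1983).
- Removing correlations from the error is the aim of correlation-based tuning (Karimi et al., 2004).
- Choosing an action that cancels the first-order change of a potential is the principle of approachability (Blackwell, 1956) and defensive forecasting (Vovk et al., 2005).
- Our estimation step is scale-free follow-the-regularized-leader (Orabona and Pál, 2018) with a regularizer of the kind used by Gentile (2003).

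### 1.4 Contribution

- We give a model-free algorithm that competes with every pair of an LTI model and a policy, for all $\kappa<1$ simultaneously (Theorem 2.1). The guarantee is global. The system may be nonsmooth and may drift, and the references are arbitrary.
- We show that a single reference can be learned in a number of rollouts that is logarithmic in the horizon and polynomial in $1/(1-\kappa)$ (Corollary 4.3).
- We show that the additive term in Theorem 2.1 has the optimal order for one channel and fixed $\kappa$. Its dependence on a spectral envelope cannot be removed (Section 5.2).
- We locate the point at which a prior model becomes indispensable. With one input and two outputs, this happens at $\kappa=1/\sqrt2$ (Theorem 5.2).

### 1.5 Structure

Section 2 states the problem, the algorithm and the main theorem. Section 3 interprets the algorithm. Section 4 treats system classes, rollouts from rest and repeated references. Section 5 contains the lower bounds, and Section 6 concludes. The proofs are in Appendices A–C.

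## 2 Problem Setting: Model-Free Online Learning

Inputs and outputs are sequences of $q$ samples in $\mathbb R^p$, and $|\cdot|$ is the Euclidean norm. Iteration $t$ is described by a variable $\zeta_t$, which contains the reference and any unobserved disturbance or drift. The sequence $\zeta_1,\zeta_2,\dots$ is arbitrary. The learner sees feature signals $\phi_{t,j}=\phi_j(\zeta_t)\in(\mathbb R^p)^q$ for $j=1,\dots,N$. It then applies one input $u_t$ and observes
$$e_t=G(u_t;\zeta_t)-y_{\rm ref}(\zeta_t).$$
The loss is $\frac12|e_t|^2$, and the map $G$ is unknown.

We write $x[k]\in\mathbb C^p$, for $k=0,\dots,\lfloor q/2\rfloor$, for the discrete Fourier coefficients of a signal. They are scaled so that $\langle x,y\rangle=\sum_k\operatorname{Re}x[k]^*y[k]$. In the frequency bins $0$ and $q/2$, all quantities below are taken to be real. An *LTI model* is a map with $(Mx)[k]=M[k]x[k]$, where the $p\times p$ matrices $M[k]$ are invertible. This is the periodic steady-state response of a linear system of any order, with any delays and resonances.

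Fix an exponent $\alpha\ge2$, let $1/\alpha+1/\alpha'=1$, and put $d=p\alpha$. The policy class $\Pi$ consists of the maps
$$\pi(\zeta)[k]=\sum_{j=1}^N\omega_j[k]\,\phi_j(\zeta)[k],\qquad |\omega[k]|_{\alpha'}\le1 .$$
For $\alpha=2$, it contains all linear policies $\sum_j\omega_j\phi_j$ with $|\omega|\le1$. For $\alpha=\max\{2,2\ln N\}$, it contains any $N$ nonlinear policies, which are used as the features. We define the *spectral envelope* $a$ by
$$a_t[k]=\Big(\sum_j|\phi_{t,j}[k]|^\alpha\Big)^{1/\alpha},\qquad a[k]=\max_{t\le T}a_t[k].$$
Hölder's inequality gives $|\pi(\zeta_t)[k]|\le a_t[k]$. For the second choice of $\alpha$, we have $a_t[k]\le\sqrt{\mathrm e}\,\max_j|\phi_{t,j}[k]|$.

The algorithm works with tuples $W=(W_0,\dots,W_N)$ of $p\times p$ matrices. Let $\langle W,S\rangle=\operatorname{Re}\sum_j\operatorname{tr}W_j^*S_j$, and let $\|W\|_r$ be the $\ell_r$-norm of the Frobenius norms of the $W_j$. Writing $\|W_j\|$ for the spectral norm, set
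$$\mathcal W=\Big\{W:\sum_{j=0}^N\|W_j\|^{\alpha'}\le1\Big\}.$$

> **Algorithm 1: Online Decorrelation.** One copy runs in each bin, and the index $[k]$ is omitted. Initialize $S=0$ and $V=C=0$. For $t=1,2,\dots$:
>
> 1. **Estimation.** Let $W_t$ maximize $\langle W,S\rangle-\frac12\sqrt{\alpha V/p}\,\|W\|_{\alpha'}^2$ over $\mathcal W$. If $V=0$, let $W_t=0$.
> 2. **Calculation.** Put $b_t=-\sum_{j\ge1}W_{t,j}\phi_{t,j}$ and $r_t=a_t+\sqrt{(C+a_t^2)/d}$.
> 3. **Selection.** If $W_{t,0}u=b_t$ has a solution with $|u|\le r_t$, let $u_t$ be the solution of least norm. Otherwise *probe*: add $a_t^2$ to $C$ and choose $|u_t|=r_t$. Take $u_t$ in the direction of $W_{t,0}^{-1}b_t$ if $W_{t,0}$ is invertible, and in $\ker W_{t,0}$ if it is not.
> 4. **Implementation.** Assemble the input from all bins, perform one rollout, and observe $e_t$.
> 5. **Update.** With $g_t=(e_tu_t^*,e_t\phi_{t,1}^*,\dots,e_t\phi_{t,N}^*)$, add $g_t$ to $S$ and $\|g_t\|_\alpha^2$ to $V$.

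For $\pi\in\Pi$, let $u_t^\star=\pi(\zeta_t)$, and let $e_t^\star=G(u_t^\star;\zeta_t)-y_{\rm ref}(\zeta_t)$ be the error of $\pi$ on the true system. We make one assumption.

**Assumption 2.1 (Modeling Error).** The model $M$, the policy $\pi$ and the modulus $\kappa\in[0,1)$ satisfy
$$\sum_{t=1}^T|e_t-e_t^\star-M(u_t-u_t^\star)|^2\le\kappa^2\sum_{t=1}^T|M(u_t-u_t^\star)|^2 .$$

The assumption holds for all policies and all $T$ if
$$|G(u;\zeta)-G(v;\zeta)-M(u-v)|\le\kappa|M(u-v)|\quad\text{for all }u,v,\zeta. \tag{2}$$
For differentiable $G$, condition (2) reads $\|(\partial G/\partial u)M^{-1}-I\|\le\kappa$. It is the counterpart for Jacobians of the condition that Ma et al. impose on the mean gradient. The two conditions are not equivalent.

**Theorem 2.1.** *Run Algorithm 1 for any number $T$ of iterations. Let $M$ be any LTI model and $\pi\in\Pi$ any policy that satisfy Assumption 2.1. Let $c_k$ be the condition number of $M[k]$, and put*
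$$E^2=\sum_{t=1}^T|e_t|^2,\qquad E_\star^2=\sum_{t=1}^T|e_t^\star|^2,\qquad B^2=p\alpha\sum_kc_k^2\,\|M[k]\|^2a[k]^2 .$$
*Then*
$$E\le\frac{E_\star+26\sqrt{BE_\star}+264B}{\sqrt{1-\kappa^2}}. \tag{3}$$

The proof is in Appendix A. The algorithm knows none of $M$, $\kappa$ and $T$, so (3) holds for the best model in hindsight. If $E_\star=0$, the total loss is $\mathcal O(B^2/(1-\kappa^2))$, uniformly in $T$ for a bounded envelope.

For $p=1$ we have $c_k=1$, and $B^2$ is $\alpha$ times the energy of the model's response to the envelope. For example, let $N=1$, $\alpha=2$ and $\phi_1=y_{\rm ref}$, and let the references share an amplitude spectrum but have arbitrary phases. Then $\Pi$ consists of all LTI filters of gain at most one, and $B^2=2|My_{\rm ref}|^2$. The model and the policy each have $q$ free parameters, yet the additive term is the cost of a constant number of rollouts.

Unbiased noise does not incur the factor $1/(1-\kappa^2)$ on the noise floor.

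**Corollary 2.2.** *Let Assumption 2.1 hold almost surely for a fixed pair $(M,\pi)$ with $E_\star=0$, and let $a[k]$ be a deterministic bound on all $a_t[k]$. Suppose the algorithm observes $e_t+n_t$. Given the past, $\zeta_t$ and $u_t$, let $n_t[k]$ have mean zero and second moment at most $\sigma_k^2$. With $\sigma^2=\sum_k\sigma_k^2$ and $\bar c=\max_kc_k$,*
$$\mathbb E\sum_{t=1}^T|e_t|^2=\mathcal O\Big(\sigma B\sqrt T+\frac{B^2+\bar c^{\,2}d\,\sigma^2(1+\ln T)}{1-\kappa^2}\Big).$$

For noise that is independent of the input, the left-hand side is twice the expected regret against the optimal policy.

## 3 Interpretation of Algorithm 1 as a Decorrelation Method

In one bin, the pair $(M,\pi)$ predicts the error increment $Mu-\sum_j\omega_jM\phi_{t,j}$. This prediction is linear in the tuple $(M,-\omega_1M,\dots,-\omega_NM)$. The estimation step ensures that the predictions of $W_t$ correlate with the observed errors almost as well as those of any fixed tuple. The selection step then chooses the input for which $W_t$ predicts zero. Hence no tuple correlates well with the errors, which means that (1) is small. Under Assumption 2.1, this is possible only if the errors are close to optimal.

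The obstacle is that $W_{t,0}$ may be nearly singular. The algorithm then probes with an input larger than any that the policies use. Because the radius grows, the correlation admitted by the probes is of lower order than the increments they cause. This argument is made bin by bin and holds for arbitrary error sequences. Assumption 2.1 is used only after summing over the bins, so no individual frequency has to behave linearly.

For $p=1$, $W_t$ is a positive multiple of $(|S_j|^{\alpha-2}S_j)_j$. The input is therefore a ratio of cross-spectra, clipped to modulus $r_t$:
$$u_t=-\frac{\sum_{j\ge1}|S_j|^{\alpha-2}S_j\,\phi_{t,j}}{|S_0|^{\alpha-2}S_0},\qquad S_0=\sum_{\tau<t}e_\tau\bar u_\tau,\quad S_j=\sum_{\tau<t}e_\tau\bar\phi_{\tau,j}. \tag{4}$$
If $S_0=0$, we take $u_t=0$ when the numerator vanishes and $u_t=r_t$ otherwise. An iteration costs $\mathcal O(Nq\log q)$ operations.

A gradient method that is handed $M$ can incur the same leading factor as (3). In one complex bin, take $M=1$, $G(u)=\cos\varphi\,\mathrm e^{i\varphi}u$, $\kappa=\sin\varphi$, real inputs $u=\omega$, and a small imaginary reference. The model-based gradient vanishes at $\omega=0$, where the error is $(1-\kappa^2)^{-1/2}$ times its minimum.

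## 4 Connection to Cyber-Physical Systems and Robotics

If a fixed feedback controller is present, $G$ denotes the closed-loop map from the feedforward input to the output. Let $H$ be an unknown LTI model. Condition (2) holds in the following cases.

- For $y=f(Hu)$, where $f$ acts on each sample with slopes in $[\mu,L]$ and $\mu>0$, take $M=\frac{L+\mu}2H$ and $\kappa=\frac{L-\mu}{L+\mu}$.
- For $y=H(u-f(y))$, where $Hf$ is $\kappa$-Lipschitz, take $M=H/(1-\kappa^2)$. This describes a linear structure with a nonlinear restoring force.

Formula (4) is unchanged when the errors pass through an invertible LTI filter. Theorem 2.1 therefore also applies to single-channel systems $y=H_2f(H_1u)$, with errors measured as $H_2^{-1}e$, although both filters are unknown. If a decoupled multichannel model is adequate, each channel in each bin can be treated as a scalar bin. The theorem then holds with $p=1$.

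When each rollout starts from rest, a causal LTI model is a lower triangular Toeplitz matrix. Exponential weighting, as in Bini (1984), reduces this case to the periodic one.

**Theorem 4.1.** *Let $p=1$ and $\pi=\sum_j\omega_j\phi_j$ with real $|\omega|_{\alpha'}\le1$. Let Assumption 2.1 hold for a lower triangular Toeplitz matrix $M$ of condition number at most $\chi$. Fix $0<\varepsilon<(1-\kappa)/2$, and put $\gamma=\varepsilon/(2\chi)$ and $D=\operatorname{diag}(\gamma^{i/q})_{i=0}^{q-1}$.*

*Run Algorithm 1 on the signals $Du_t$, $D\phi_{t,j}$ and $D^{-1}e_t$, and let $\tilde a$ be the envelope of the weighted features. Then (3) holds with $\kappa$ replaced by $(\kappa+\varepsilon)/(1-\varepsilon)$ and with*
$$B^2=\gamma^{-4}\alpha\,\|M\|^2\sum_k\tilde a[k]^2 .$$

Next we remove the bound on the policy weights. Let $p=1$, and normalize the features so that $a_t[k]\le1$. The *phased variant* of Algorithm 1 has parameters $\nu>0$ and $R\ge1$. Each bin runs through its own phases $j=0,1,\dots$. In phase $j$, it restarts Algorithm 1 with the features multiplied by $\nu_j=2^j\nu$ and with the fixed radius $r_t=(R+1)\nu_j$. The phase ends after $\lceil dR^2\rceil$ probes.

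**Theorem 4.2.** *Let Assumption 2.1 hold for an LTI model and a policy with arbitrary weights $\omega[k]$. Let $0<\varepsilon\le1$ and $R=54/(\varepsilon\sqrt{1-\kappa^2})$. With $w_k=\max\{\nu,|\omega[k]|_{\alpha'}\}$, the phased variant satisfies*
$$E\le\frac{(1+4\varepsilon)E_\star+\mathcal O(B_\nu/\varepsilon)}{\sqrt{1-\kappa^2}},\qquad B_\nu^2=\alpha\sum_k|M[k]|^2w_k^2\log_2\frac{4w_k}{\nu}.$$

For a finite class, each policy can be normalized by its own envelope over all references. The bound then involves only the envelope of the competing policy. For a repeated reference, no envelope is needed at all.

**Corollary 4.3.** *Let $p=1$ and let $\zeta$ be fixed. Suppose (2) holds for an unknown LTI model with $1/\chi\le|M[k]|\le1$. A deterministic algorithm that knows only $\kappa$ and $\chi$ reduces the tracking error by a factor $\varepsilon\le1/2$ in*
$$\mathcal O\Big(\frac1{(1-\kappa)^3}\,\log\frac{2q\chi}{1-\kappa}\,\log\frac1\varepsilon\Big)$$
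*rollouts.*

Time invariance of the model is essential. Without it, the result of Dereziński et al. (2026) gives a lower bound of $\Omega(q)$ rollouts even for $\kappa=0$ and $\chi=1$.

## 5 Limits of Model-Free Learning

### 5.1 Identification before Learning

Let $p=1$ and fix $\varphi\in(\pi/4,\pi/2)$. Let $G$ multiply one complex bin by
$$\cos\varphi\,\big(\cos\varphi+i\lambda(|u|)\sin\varphi\big)$$
and leave the other bins unchanged. Here $\lambda$ increases from $-1$ near zero to $1$ on $[1,\infty)$, with $r\lambda'(r)\le\tau$. Differentiation shows that (2) holds with $M=I$ and $\kappa=\sin\varphi+\tau$. This modulus can be arbitrarily close to $1/\sqrt2$.

All experiments with $|u|\ge1$ agree exactly with the LTI model whose response in that bin is $\cos\varphi\,\mathrm e^{i\varphi}$. For small signals, a gradient step with this model multiplies the error in the bin by $1-\eta\cos^2\!\varphi\,\mathrm e^{-2i\varphi}$. The modulus of this factor exceeds one for every step size $\eta>0$. Theorem 2.1 and Corollary 4.3 apply to this system.

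### 5.2 The Spectral Envelope

For $p=1$, finite classes and fixed $\kappa$, the order $B^2$ is optimal even when $M$ is known. Take a signal $\phi$ with any prescribed spectrum, and let $T=\lfloor\log_2N\rfloor$. Let the policies be $t\mapsto\pm\phi$, with all sign patterns, and let $e_t=M(u_t-\pi(t))$ for a uniformly random $\pi$. Each sign is unpredictable, so $\mathbb E E^2\ge T|M\phi|^2=\Omega(B^2)$.

With a known model, exponential weights applied to (1) need only a bound on the energy of each input. Without the model, the maximum over $t$ must be taken bin by bin.

**Proposition 5.1.** *For every $\kappa\in(1/\sqrt2,1)$ there is $c>0$ with the following property. Let $N$ be a power of two, $T\le cN$, $q>2NT$ and $p=1$. There are $N$ policies with inputs of unit norm such that every randomized learner has $E^2\ge T/4$, with probability at least $1/2$, on some system. This system satisfies Assumption 2.1 with an isometric LTI model and $E_\star=0$.*

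### 5.3 More Outputs than Inputs

Consider a fixed system with one input and two outputs, and a fixed reachable reference $y_{\rm ref}=G(u^\star)$. Suppose (2) holds for a model with responses $M[k]\in\mathbb C^2$ and $1/\chi\le|M[k]|\le1$. If $M$ is known, the step $u\leftarrow u-M^\dagger e$ contracts $|M(u-u^\star)|$ by the factor $\kappa$, for every $\kappa<1$.

**Theorem 5.2.** *Suppose $M$ is unknown.*

1. *If $\kappa<1/\sqrt2$, then $\mathcal O_\kappa(\chi^2\log(q/\delta)+\log(1/\varepsilon))$ rollouts reduce the error by a factor $\varepsilon$ with probability $1-\delta$.*
2. *If $1/\sqrt2<\kappa<1$, there is $c>0$ such that the following holds for all large $q$. For every randomized algorithm there is a time-invariant system with $\chi=1$ on which, with probability at least $1/2$, none of the first $\mathrm e^{cq}$ inputs has a smaller error than $u=0$.*

## 6 Conclusions

For square systems, dimension-free online learning requires only that an LTI model with $\kappa<1$ exists. With an additional output and $\kappa>1/\sqrt2$, knowing the model can save exponentially many rollouts.

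Our results are theoretical and concern feedforward policies around a fixed feedback controller. For rollouts from rest, the bound depends polynomially on the condition number of the model. For finite classes, the computation is linear in $N$. The case $\kappa=1/\sqrt2$ of Theorem 5.2 remains open.

## Appendix A: Proof of Theorem 2.1 and Corollary 2.2

The first three lemmas concern one bin, whose index we omit. They hold for arbitrary observations $e_t$. For a sequence $v$, write $\|v\|^2=\sum_t|v_t|^2$. Let $S_t$, $V_t$ and $C_t$ be the values of $S$, $V$ and $C$ after iteration $t$.

For $1<r\le2$, half the squared norm of $L_r$ is $(r-1)$-strongly convex with respect to that norm (Ball et al., 1994). An $\ell_r$-sum of Euclidean spaces embeds isometrically in $L_r$, by means of Gaussian variables. Since $\alpha'-1\ge1/\alpha$, the function $\frac12\|\cdot\|_{\alpha'}^2$ is $(1/\alpha)$-strongly convex.

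**Lemma A.1.** *Every $W\in\mathcal W$ satisfies $\langle W,S_T\rangle\le\sum_t\langle W_t,g_t\rangle+\frac52\sqrt{dV_T}$.*

*Proof.* Put $v_t=\sqrt{V_t}$ and $\lambda_t=\sqrt{\alpha/p}\,v_t$, and let
$$\Psi_t=\max_{W\in\mathcal W}\ \langle W,S_t\rangle-\tfrac{\lambda_t}2\|W\|_{\alpha'}^2 .$$
By $\lambda_t\ge\lambda_{t-1}$, strong convexity and the optimality of $W_t$,
$$\Psi_t\le\Psi_{t-1}+\langle W_t,g_t\rangle+\max_{W\in\mathcal W}\Big(\|W-W_t\|_{\alpha'}\|g_t\|_\alpha-\frac{\lambda_{t-1}}{2\alpha}\|W-W_t\|_{\alpha'}^2\Big).$$
On $\mathcal W$ we have $\|W\|_{\alpha'}\le\sqrt p$. As $\alpha\ge2$, the maximum is at most
$$\sqrt d\,\min\Big\{\sqrt2\,\|g_t\|_\alpha,\ \frac{\|g_t\|_\alpha^2}{2v_{t-1}}\Big\}.$$
Let $\Delta=v_t-v_{t-1}$, so that $\|g_t\|_\alpha^2=2v_{t-1}\Delta+\Delta^2$. If $\Delta\ge2v_{t-1}$, the first entry of the minimum is at most $2\Delta$. Otherwise the second entry is. Summing from $\Psi_0=0$ gives $\Psi_T\le\sum_t\langle W_t,g_t\rangle+2\sqrt d\,v_T$. Finally, $\langle W,S_T\rangle\le\Psi_T+\lambda_Tp/2=\Psi_T+\frac12\sqrt d\,v_T$. ∎

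Let $\mathcal P$ be the set of probing iterations. For the realized run, define a seminorm on sequences by
$$\mathcal N(v)=\sum_{t\in\mathcal P}a_t|v_t|+\frac52\Big(d\sum_t(|u_t|+a_t)^2|v_t|^2\Big)^{1/2}.$$

**Lemma A.2.** *For any choice of the radii $r_t$, any matrix $M$ and any weights $\omega$,*
$$\sum_t\operatorname{Re}e_t^*M\Big(u_t-\sum_j\omega_j\phi_{t,j}\Big)\le(1+|\omega|_{\alpha'})\,\|M\|\,\mathcal N(e).$$

*Proof.* We may assume $M\ne0$. The left-hand side equals $\langle W,S_T\rangle$ for $W=(M,-\omega_1M,\dots,-\omega_NM)$. After division by $(1+|\omega|_{\alpha'})\|M\|$, this tuple lies in $\mathcal W$.

We have $\langle W_t,g_t\rangle=\operatorname{Re}e_t^*(W_{t,0}u_t-b_t)$, which vanishes for $t\notin\mathcal P$. For $t\in\mathcal P$, the selection step gives $W_{t,0}u_t=\theta b_t$ with $\theta\in[0,1]$. Hölder's inequality gives $|b_t|\le a_t$, so $\langle W_t,g_t\rangle\le a_t|e_t|$. Since $\|g_t\|_\alpha\le(|u_t|+a_t)|e_t|$, Lemma A.1 proves the claim. ∎

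**Lemma A.3.** *Use the radii of Algorithm 1. Let $|u_t^\star|\le a_t\le a$ and $x_t=u_t-u_t^\star$. Then every sequence $v$ satisfies*
$$2\mathcal N(v)\le\Big(15\sqrt d\,a+9\big(\sqrt d\,a\|x\|\big)^{1/2}\Big)\|v\|.$$
*Moreover, $\sum_{t\in\mathcal P}a_t\le\sqrt{d(1+\ln T)}\,\|x\|$.*

*Proof.* For $t\in\mathcal P$ we have $|x_t|\ge r_t-a_t=\sqrt{C_t/d}$. Hence
$$d\|x\|^2\ge\sum_{t\in\mathcal P}C_t. \tag{5}$$
It follows that $C_T^2\le2\sum_{t\in\mathcal P}C_ta_t^2\le2da^2\|x\|^2$.

By Cauchy–Schwarz, the first term of $\mathcal N(v)$ is at most $\sqrt{C_T}\|v\|$. For the second term, use $\sqrt d\,(|u_t|+a_t)\le3\sqrt d\,a+\sqrt{C_T}$. Thus $2\mathcal N(v)\le(15\sqrt d\,a+7\sqrt{C_T})\|v\|$. The first claim follows because $7\cdot2^{1/4}<9$.

For the second claim, list the probes as $t_1<\dots<t_n$. The right-hand side of (5) equals $\sum_i(n-i+1)a_{t_i}^2$. Apply Cauchy–Schwarz with $\sum_i1/(n-i+1)\le1+\ln T$. ∎

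We now return to full signals. Let $z_t=M(u_t-u_t^\star)$, $Z=\|z\|$, $\langle e,z\rangle=\sum_t\langle e_t,z_t\rangle$ and $s=(1-\kappa^2)^{-1/2}$.

**Lemma A.4.** *If Assumption 2.1 holds and $\langle e,z\rangle\le\beta E$ with $\beta\ge0$, then*
$$E\le sE_\star+2\beta,\qquad Z\le2s^2E_\star+s\beta .$$

*Proof.* The assumption gives $\|e-z\|\le E_\star+\kappa Z$. Therefore $E^2+Z^2-2\beta E\le(E_\star+\kappa Z)^2$. Completing both squares yields
$$(E-\beta)^2+s^{-2}(Z-\kappa s^2E_\star)^2\le\beta^2+s^2E_\star^2\le(\beta+sE_\star)^2 .$$
The first term on the left gives the bound on $E$, and the second gives the bound on $Z$. ∎

*Proof of Theorem 2.1.* Let $B_k=\sqrt d\,c_k\|M[k]\|a[k]$, so that $\sum_kB_k^2=B^2$. Since $\|M[k]\|\,\|x[k]\|\le c_k\|z[k]\|$, Lemma A.3 gives
$$2\|M[k]\|\,\mathcal N_k(v[k])\le\big(15B_k+9\sqrt{B_k\|z[k]\|}\big)\|v[k]\|.$$
Sum over $k$, and use Cauchy–Schwarz together with $\sum_kB_k\|z[k]\|\le BZ$. For every sequence $v$ this yields
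$$2\sum_k\|M[k]\|\,\mathcal N_k(v[k])\le\beta\|v\|,\qquad\beta:=15B+9\sqrt{BZ}. \tag{6}$$
By Lemma A.2,
$$\langle e,z\rangle\le\big(15B+9\sqrt{BZ}\big)E. \tag{7}$$
So far we have used no property of the system.

Lemma A.4 now gives $Z\le2s^2E_\star+15sB+9s\sqrt{BZ}$. Solving for $\sqrt Z$ and using $s\ge1$, we obtain $\sqrt Z\le s(13\sqrt B+\sqrt{2E_\star})$. Thus $\beta\le s(132B+13\sqrt{BE_\star})$. Substituting into $E\le sE_\star+2\beta$ proves (3). ∎

*Proof of Corollary 2.2.* Since $E_\star=0$, Assumption 2.1 reads $E^2+Z^2/s^2\le2\langle e,z\rangle$. Apply Lemma A.2 to the observations $e+n$, then the triangle inequality for $\mathcal N_k$, and then (6). This gives
$$E^2+Z^2/s^2\le2\beta E+4\sum_k\|M[k]\|\,\mathcal N_k(n[k])-2\langle n,z\rangle .$$
The last term has mean zero.

The input and the decision to probe precede the noise. The second claim of Lemma A.3, the bound $|u_t|+a_t\le|x_t|+2a$ in each bin, and Jensen's inequality therefore give
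$$\mathbb E\,\mathcal N_k(n[k])\le\sigma_k\sqrt d\,\Big[\big(\sqrt{1+\ln T}+\tfrac52\big)\big(\mathbb E\|x[k]\|^2\big)^{1/2}+5a[k]\sqrt T\Big].$$
Also, $2\beta E\le E^2/2+2\beta^2\le E^2/2+Z^2/(2s^2)+\mathcal O(s^2B^2)$. Taking expectations and applying Cauchy–Schwarz over $k$, we find
$$\mathbb EE^2+\frac{\mathbb EZ^2}{s^2}=\mathcal O\Big(s^2B^2+\sigma B\sqrt T+\bar c\,\sigma\sqrt{d(1+\ln T)\,\mathbb EZ^2}\Big).$$
Young's inequality absorbs $\mathbb EZ^2$ into the left-hand side. ∎

## Appendix B: Proofs for Section 4

*Proof of Theorem 4.1.* By the Carathéodory–Fejér theorem, the first column of $M$ extends to the Taylor coefficients of an analytic function $m(\xi)=\sum_{l\ge0}m_l\xi^l$ with $|m|\le\|M\|$ on the unit disc. Averaging with $\overline{m(\bar\xi)}$ makes the coefficients real. Put $m_l=0$ for $l<0$.

The matrices $M^{(l)}=(m_{lq+i-j})_{i,j=0}^{q-1}$ are blocks of the infinite Toeplitz matrix of $m$. Hence $\|M^{(l)}\|\le\|M\|$, and $M^{(0)}=M$. The matrix $M_\gamma=\sum_{l\ge0}\gamma^lM^{(l)}$ satisfies $\|M_\gamma-M\|\le2\gamma\|M\|$, so
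$$|(M_\gamma-M)x|\le\varepsilon|Mx|\quad\text{for all }x.$$
Thus $M_\gamma$ is invertible and satisfies Assumption 2.1 with modulus $(\kappa+\varepsilon)/(1-\varepsilon)$.

The $(i,j)$ entry of $\tilde M=DM_\gamma D^{-1}$ is the sum of $m_l\gamma^{l/q}$ over all $l\equiv i-j\pmod q$. So $\tilde M$ is an LTI model. Its responses are values of $m$ on the circle of radius $\gamma^{1/q}$, and are therefore bounded by $\|M\|$. Its constant in Theorem 2.1 is consequently at most $\gamma^2B$.

Let $x_t=u_t-u_t^\star$ and $z_t=M_\gamma x_t$. Then $\|D^{-1}e\|\le E/\gamma$ and $\|\tilde MDx\|=\|Dz\|\le Z$. Applying (7) to the weighted signals gives
$$\langle e,z\rangle=\langle D^{-1}e,\tilde MDx\rangle\le\big(15\gamma^2B+9\gamma\sqrt{BZ}\big)E/\gamma .$$
Hence (7) holds for $M_\gamma$, and the last step of the proof of Theorem 2.1 applies. ∎

*Proof of Theorem 4.2.* Fix a bin and omit its index. Write $|\omega|$ for $|\omega|_{\alpha'}$, and let $E_j$ and $X_j$ be the norms of $e$ and $x$ during phase $j$. In this phase the competing weights are $\omega/\nu_j$, and
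$$\mathcal N(e)\le\Big(\sqrt{\lceil dR^2\rceil}+\tfrac52\sqrt d\,(R+2)\Big)\nu_jE_j\le9\sqrt d\,R\,\nu_jE_j .$$
By Lemma A.2 and Cauchy–Schwarz, the contribution of the bin to $\langle e,z\rangle$ is at most
$$9\sqrt d\,R\,|M|\,\|e\|\Big(\sum_j(\nu_j+|\omega|)^2\Big)^{1/2},$$
where the sum runs over the phases that have begun.

Let $j_0$ be the first index with $\nu_{j_0}\ge|\omega|$. There are at most $\log_2(4w/\nu)$ phases with $j\le j_0$, and each has $\nu_j+|\omega|\le3w$.

For $j>j_0$ we have $\nu_j+|\omega|\le3\nu_{j-1}$. Phase $j-1$ is complete, and each of its probes has $|x_t|\ge R\nu_{j-1}$. Hence $X_{j-1}^2\ge dR^4\nu_{j-1}^2$. Altogether,
$$\sum_j(\nu_j+|\omega|)^2\le9w^2\log_2\frac{4w}\nu+\frac{9\|x\|^2}{dR^4}.$$

Summing over the bins gives $\langle e,z\rangle\le\beta E$ with $\beta=27(RB_\nu+Z/R)$. By Lemma A.4 and $R=54s/\varepsilon$, we have $27Z/R\le\varepsilon sE_\star+\beta/2$. Thus $\beta\le54RB_\nu+2\varepsilon sE_\star$, and $E\le sE_\star+2\beta$ proves the claim. ∎

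*Proof of Corollary 4.3.* By (2) and the contraction principle, some input $u^\star$ has zero error. Let $u_0$ be the current input and $e_0\ne0$ its error. Then $|M(u^\star-u_0)|\le|e_0|/(1-\kappa)$.

Measure inputs from $u_0$. Apply Theorem 4.2 with its parameter $\varepsilon$ equal to one, with $\alpha=2$, the single feature $\phi[k]=1$, the weights $\omega[k]=(u^\star-u_0)[k]$, and $\nu=|e_0|/\sqrt q$. We have
$$\sum_k|M[k]|^2w_k^2\le\frac{2|e_0|^2}{(1-\kappa)^2},\qquad\frac{w_k}\nu\le\frac{\chi\sqrt q}{1-\kappa}.$$
Hence $\sum_t|e_t|^2\le K|e_0|^2$, where $K=\mathcal O\big((1-\kappa)^{-3}\log\frac{2q\chi}{1-\kappa}\big)$. One of the first $\lceil4K\rceil$ rollouts therefore has $|e_t|\le|e_0|/2$. Restart from that input, and repeat $\lceil\log_2(1/\varepsilon)\rceil$ times. ∎

## Appendix C: Proofs for Section 5

*Proof of Proposition 5.1.* Choose $0<\tau\le1/2$ with $\frac{1+\tau}{2(1-\tau)}\le\kappa^2$, and let $c=\tau^2/4$. Take $T$ disjoint bands of $N$ complex bins each. At iteration $t$, policy $j$ applies the $j$-th normalized Hadamard vector in band $t$.

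Draw the competing policy uniformly, and call its inputs $u_t^\star$. Independently, draw for each $t$ a uniformly random normalized sign vector $\xi_t$ in band $t$. Define signs $\sigma[k]$ on the bands by $\sigma u_t^\star=\xi_t$. On the bands, let $M[k]=(1+i\sigma[k])/\sqrt2$ and $M_0[k]=1/\sqrt2$. In the remaining bins, let both responses equal one.

Call $u$ *typical* at iteration $t$ if $|\langle u,u_t^\star\rangle|\le\tau|u|$ and $|\langle u,i\xi_t\rangle|\le\tau|u|$. Define the error to be
$$e_t^0(u)=M_0u-i\xi_t/\sqrt2$$
for typical $u$, and $M(u-u_t^\star)$ otherwise. Then $E_\star=0$.

For typical $u$, with component $u_b$ in the bands,
$$|M(u-u_t^\star)-e_t^0(u)|^2=\tfrac12|i\sigma u_b-u_t^\star|^2\le\tfrac{1+\tau}2(1+|u|^2).$$
Also $|M(u-u_t^\star)|^2\ge(1-\tau)(1+|u|^2)$. So Assumption 2.1 holds term by term. Moreover, $|e^0_t(u)|^2\ge\frac12(1+|u|^2)-\tau|u|\ge\frac14$.

Run the learner against the responses $e_t^0$. In this run, $u_t$ is independent of the competing policy and of $\xi_t$. Both inner products in the definition of typicality thus have conditional second moment at most $|u_t|^2/N$. By Markov's inequality, all inputs are typical with probability at least $1-2T/(\tau^2N)\ge1/2$. On this event, the run coincides with the true one. Averaging over the instances completes the proof. ∎

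*Proof of Theorem 5.2, part 1.* This part uses the best linear approximation (Pintelon and Schoukens, 2012). Let $g$ be a standard Gaussian input and $y=(G(g)-G(-g))/2$. Gaussian integration by parts gives $\mathbb E[yg^{\mathrm T}]=J$, where $J$ is the mean Jacobian of the Lipschitz map $G$.

By (2), $|(J-M)x|\le\kappa|Mx|$ for all $x$. Averaging $J$ over conjugation by cyclic shifts preserves this inequality, because $M$ commutes with the shifts. The result is a time-invariant map $\bar M$. Its responses are $\mathbb E[(f_k^*y)\overline{f_k^*g}]$, where $f_k$ is the unit Fourier vector, applied to each channel.

The real and imaginary parts of the entries of $f_k^*y$ are centered, $2$-Lipschitz functions of $g$. By Gaussian concentration, the products above are subexponential with an absolute constant. Fix $\kappa<\kappa'<1/\sqrt2$. By Bernstein's inequality and a union bound, $\mathcal O_\kappa(\chi^2\log(q/\delta))$ samples estimate all responses to accuracy $(\kappa'-\kappa)/\chi$, with probability $1-\delta$. The estimate $\hat M$ then satisfies $|(\hat M-M)x|\le\kappa'|Mx|$.

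Let $x=u-u^\star$ and $w=Mx$. Write $e=w+h_1$ and $\hat Mx=w+h_2$, where $|h_1|,|h_2|\le\kappa'|w|$. With $\theta=\frac12-\kappa'^2>0$,
$$\langle e,\hat Mx\rangle=\tfrac12|w+h_1+h_2|^2+\tfrac12\big(|w|^2-|h_1|^2-|h_2|^2\big)\ge\theta|w|^2 .$$
Both $|e|$ and $|\hat Mx|$ lie between $|w|/4$ and $2|w|$. The step $u\leftarrow u-\frac\theta4\hat M^\dagger e$ therefore multiplies $|\hat Mx|^2$ by at most $1-\theta^2/16$. ∎

*Proof of Theorem 5.2, part 2.* Choose $\tau\in(0,1)$ so that $\Lambda=\frac{1+3\tau}{1-\tau}$ satisfies $\Lambda^2/(1+\Lambda^2)\le\kappa^2$. Put $\psi(r)=\min\{1,(1-\tau\ln r)_+\}$, which vanishes for $r\ge U=\mathrm e^{1/\tau}$. Define
$$f(x)=x-\frac2{1-\tau}\,\psi(|x|)\,(x-\tau)_+ ,$$
where the threshold and the positive part act on each sample. Almost everywhere, the Jacobian of $f$ is the sum of a diagonal matrix of norm at most $\frac{1+\tau}{1-\tau}$ and a rank-one matrix of norm at most $\frac{2\tau}{1-\tau}$. So $f$ is $\Lambda$-Lipschitz. It commutes with shifts, and it maps the unit impulse $\delta_0$ to $-\delta_0$.

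Let $\Sigma$ be the single-channel LTI model with independent uniform signs as responses, and let $Q_\pm=(I\pm\Sigma)/2$. The maps
$$Au=(Q_+u,Q_-u),\qquad A'u=(Q_-u,Q_+u)$$
are time-invariant isometries with orthogonal ranges. Set
$$G(u)=Au+A'\Sigma f(\Sigma u),\qquad M=(1+\Lambda^2)A,\qquad y_{\rm ref}=(\delta_0,-\delta_0).$$
Then $G$ is time-invariant, and $G(\Sigma\delta_0)=(A-A')\Sigma\delta_0=y_{\rm ref}$. Furthermore,
$$|G(u)-G(v)-M(u-v)|^2\le(\Lambda^4+\Lambda^2)|u-v|^2\le\kappa^2|M(u-v)|^2 .$$
All gains of $M$ equal $1+\Lambda^2$, so a fixed rescaling of the output gives $\chi=1$.

We have $G(u)=(u,u)$ unless $|u|<U$ and some sample of $\Sigma u$ exceeds $\tau$. For fixed $u$, each sample of $\Sigma u$ is a sum of independent signs whose squared coefficients add up to at most $2|u|^2/q$. By Hoeffding's inequality, the exceptional event has probability at most $q\exp(-\tau^2q/(4U^2))$.

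Run the algorithm against the map $u\mapsto(u,u)$. Its inputs are then independent of $\Sigma$. Let $c=\tau^2/(8U^2)$ and let $q$ be large. By a union bound, the first $\mathrm e^{cq}$ rollouts coincide with those on $G$ with probability at least $1/2$. Each of them has squared error $2|u|^2+2$, which is smallest at $u=0$. Averaging over $\Sigma$ completes the proof. ∎
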